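# Approximating k-Histogram Distributions from Their Heavy Elements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given samples from a distribution $p$ over $[n]$, we wish to find a function with few constant pieces whose squared $\ell_2$ distance from $p$ exceeds that of the best $k$-piece function by only $O(\epsilon)$. The main theorem of Indyk, Levi and Rubinfeld (PODS 2012) states that $\tilde O((k/\epsilon)^2\ln n)$ samples and time suffice. An erratum later weakened the time bound.

We give a short, self-contained proof of the theorem with its original time bound. The algorithm discards all elements of empirical frequency at most $\epsilon$ and fits the remainder exactly. Its error is bounded by one variance computation and one application of Hölder's inequality. It outputs at most $k$ pieces, takes $O(\epsilon^{-2})$ samples, and runs in time $O(\epsilon^{-2}(k+\ln\frac1\epsilon))$.

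## Categories and Subject Descriptors

F.2 [**Theory of Computation**]: Analysis of Algorithms and Problem Complexity

## General Terms

Algorithms, Theory

## 1. INTRODUCTION

A database that is too large to scan is often summarized by a *histogram*: the domain of an attribute is cut into a few intervals, and one number is stored for each. The histogram with the least squared error is called *v-optimal*. When all frequencies are known, dynamic programming finds it [JPK+98]. Indyk, Levi and Rubinfeld [ILR12] showed that a nearly v-optimal histogram can be built from a small random sample.

This paper derives their theorem from one observation. *To compare the squared errors of two histograms of mass at most 1, up to an additive $O(\epsilon)$, it is enough to know each individual probability to within $O(\epsilon)$.* In particular, all probabilities below $\epsilon$ may be treated as zero, even if together they carry most of the mass. At most $1/\epsilon$ elements remain, and an instance of that size can be solved exactly.

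### 1.1 Types of histograms

We use the terminology of [ILR12].

1. A *tiling $k$-histogram* is a function $H:[n]\to[0,1]$ given by a partition of $[n]$ into at most $k$ intervals, called *pieces*, and one value for each piece.

2. A *priority $k$-histogram* is given by at most $k$ ranked intervals, which may overlap, and one value for each. A point gets the value of the highest-ranked interval containing it, or 0 if there is none.

The first kind is a special case of the second. Our algorithm outputs the first kind.

### 1.2 Results

Let $\mathrm{opt}$ be the minimum of $\|p-G\|_2^2$ over all tiling $k$-histograms $G$. The main theorem of [ILR12] (Theorem 2 there) says that with $\tilde O((k/\epsilon)^2\ln n)$ samples and time one can find, with high constant probability, a priority histogram $H$ such that

$$\|p-H\|_2^2\le \mathrm{opt}+8\epsilon .$$

The histogram constructed there has $O(k\ln\frac1\epsilon)$ intervals. The erratum [ILR15] replaces the time bound by $\tilde O((k^5/\epsilon^4)\ln^2 n)$.

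In Section 3 we prove the original statement, and hence also the corrected one. Our output is a tiling $k$-histogram, and neither the sample size nor the running time depends on $n$. Running the algorithm with $5\epsilon/8$ in place of $\epsilon$ also gives the guarantees of Theorem 1 of [ILR12].

In Section 4 we note that the same tools give their $\ell_2$ testing result (Theorem 3 there). Their bounds for $\ell_1$ testing are separate results, which we do not treat.

### 1.3 Related Work

The proof in [ILR12] adapts the greedy method of [TGIK02]. It estimates the weight and the collision probability of every interval, using medians and a union bound over all intervals. It then shows that each greedy round shrinks the excess error, and follows the estimation errors through $k\ln\frac1\epsilon$ rounds. A further argument bounds the loss, in each round, from using only endpoints at or next to samples. Our proof needs no collision estimates, medians, Chernoff bounds or union bounds, and it has no rounds over which errors accumulate.

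The closest work is that of Acharya, Diakonikolas, Hegde, Li and Schmidt [ADH+15]. We take from it the plan of first forming the empirical distribution and then fitting a known sparse vector, together with the folklore estimate (3) below. Their merging algorithm runs in time linear in the sample size and outputs $O(k)$ pieces, but its error is $O(\mathrm{opt})+\epsilon$. The multidimensional algorithm of [DLS18] also loses a constant factor on $\mathrm{opt}$.

The shortest earlier route we know to the coefficient 1 is to follow that plan with exact dynamic programming, and to conclude by the triangle inequality. This calls for $\ell_2$ accuracy $O(\epsilon)$, hence a vector with up to order $\epsilon^{-2}$ nonzero entries, and takes time $O(k\epsilon^{-4})$. That meets the corrected time bound but not the original one. We replace the triangle inequality by a single line, Equation (4), which needs accuracy only in $\ell_\infty$. We know of no earlier proof of the original time bound.

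| Method | Intervals | Squared error | Time |
|---|---|---|---|
| Greedy [ILR12, ILR15] | $O(k\ln\frac1\epsilon)$ | $\mathrm{opt}+8\epsilon$ | $\tilde O(k^5\epsilon^{-4}\ln^2 n)$ |
| Merging [ADH+15] | $O(k)$ | $O(\mathrm{opt})+\epsilon$ | $O(\epsilon^{-1})$ |
| Exact fit of the whole sample | $k$ | $\mathrm{opt}+O(\epsilon)$ | $O(k\epsilon^{-4})$ |
| This paper | $k$ | $\mathrm{opt}+8\epsilon$ | $O(\epsilon^{-2}(k+\ln\frac1\epsilon))$ |

The individual tools are known. Combining the optimality of a least-squares fit with Hölder's inequality is standard in the analysis of the Lasso [BvdG11, Chapter 6]. Lemma 1 is the dynamic program of [JPK+98], with endpoints restricted in the manner of [ILR12, Section 3.1]. Fitting a histogram to an intermediate summary appears in [GGI+02]. Heavy elements are used in [CIW22] for a different error measure, where each gets a piece of its own. What we add is the observation that fitting the heavy elements alone proves the theorem.

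## 2. PRELIMINARIES

Throughout, $k\ge1$ and $0<\epsilon<1$. Drawing a sample, an arithmetic operation and a comparison each take unit time.

A *sub-distribution* is a nonnegative vector $q\in\mathbb R^n$ with $\|q\|_1\le1$. Write $q(I)=\sum_{i\in I}q_i$. A *best fit* for $q$ is a tiling $k$-histogram $H$ that minimizes $\|q-H\|_2^2$.

The unique minimizer of $\sum_{i\in I}(q_i-v)^2$ is the mean $v=q(I)/|I|$. So once a partition $\mathcal I$ is chosen, the optimal values are the means of its pieces, and the error is

$$\|q\|_2^2-\sum_{I\in\mathcal I}\frac{q(I)^2}{|I|}. \tag{1}$$

There are finitely many partitions, so a best fit exists. Taking means preserves total mass, so every best fit $H$ for $q$ satisfies

$$\|H\|_1=\|q\|_1\le 1. \tag{2}$$

Given $m$ independent samples from $p$, the *empirical distribution* $\hat p$ assigns to each $i$ the fraction of samples equal to $i$. Each $m\hat p_i$ is binomial, so $\mathrm E\,\|\hat p-p\|_2^2=\sum_i p_i(1-p_i)/m\le 1/m$. By Markov's inequality, for every $\eta>0$,

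$$\Pr\big[\|\hat p-p\|_2>\eta\big]\le\frac1{m\eta^2}. \tag{3}$$

## 3. NEAR-OPTIMAL TILING $k$-HISTOGRAM

The algorithm erases the light entries of $\hat p$ and fits the resulting vector $q$. Erasing can move $\hat p$ by as much as $\sqrt\epsilon$ in the $\ell_2$ norm, which is too far for the triangle inequality. However, it moves each coordinate by at most $\epsilon$, and this is all that the proof uses.

**THEOREM 1.** *Let $p$ be a distribution over $[n]$ and let $H^*$ be a best fit for $p$. Algorithm 1 outputs a tiling $k$-histogram $H$ which, with probability at least $9/10$, satisfies*

$$\|p-H\|_2^2\le\|p-H^*\|_2^2+8\epsilon .$$

*It takes $O(\epsilon^{-2})$ samples and runs in time $O(\epsilon^{-2}(k+\ln\frac1\epsilon))$.*

> **Algorithm 1:** Fitting the heavy elements
>
> 1. Draw $m=\lceil 10/\epsilon^2\rceil$ samples from $p$, and sort them to list the nonzero entries of $\hat p$.
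> 2. Let $q_i=\hat p_i$ if $\hat p_i>\epsilon$, and $q_i=0$ otherwise. Store only the nonzero entries.
> 3. **return** a best fit $H$ for $q$, computed by Lemma 1.

PROOF. By (3), with probability at least $9/10$ we have $\|\hat p-p\|_\infty\le\|\hat p-p\|_2\le\epsilon$. Step 2 changes each coordinate by at most $\epsilon$, so in this event $\|q-p\|_\infty\le2\epsilon$. Expanding the squares gives

$$\|p-H\|_2^2-\|p-H^*\|_2^2=\Big(\|q-H\|_2^2-\|q-H^*\|_2^2\Big)+2\,\langle q-p,\;H-H^*\rangle. \tag{4}$$

The term in parentheses is at most 0, because $H$ is a best fit for $q$. By Hölder's inequality, and by (2) applied to both $q$ and $p$, the last term is at most

$$2\,\|q-p\|_\infty\big(\|H\|_1+\|H^*\|_1\big)\le 2\cdot2\epsilon\cdot2=8\epsilon .$$

Steps 1 and 2 take time $O(m\ln m)$. The vector $q$ has fewer than $1/\epsilon$ nonzero entries, so Step 3 takes time $O(k/\epsilon^2)$ by Lemma 1 below. □

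Two remarks are in order. First, taking $m=\lceil 1/(\delta\epsilon^2)\rceil$ makes the failure probability at most $\delta$. Second, as in [ILR12], the values of $H$ need not sum to 1. If a distribution is wanted, add $(1-\|H\|_1)/n\ge0$ to the value of every piece. This is the orthogonal projection onto the hyperplane $\sum_i x_i=1$, which contains $p$, so the error does not grow.

### 3.1 Fitting a Sparse Vector

It remains to implement Step 3. We show that a run of zeros never has to be split between pieces, so the usual dynamic program can treat the run as one position.

**LEMMA 1.** *Let $q$ be a sub-distribution given by the sorted list of its $s$ nonzero entries. A best fit for $q$, and its error, can be computed in time $O(k(s+1)^2)$.*

PROOF. Cut $[n]$ just before and just after each nonzero entry. This gives $t\le2s+1$ intervals, which we call *cells*. Each cell is a single point or a run of zeros of $q$.

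Take a best fit, and suppose that a cell $J$ meets more than one piece. Then $q$ vanishes on $J$. Among the pieces that meet $J$, choose one of smallest value and transfer all of $J$ to it, keeping its value. No piece contained $J$, so every piece remains an interval or becomes empty. The histogram moves toward 0 on $J$ and is unchanged elsewhere, so the error does not grow. Doing this for each cell in turn yields a best fit whose pieces are unions of cells.

By (1), it therefore suffices to maximize $\sum_I q(I)^2/|I|$ over partitions into at most $k$ such pieces. Let $x_b$ and $Q_b$ be the total length and the total $q$-mass of the first $b$ cells, with $x_0=Q_0=0$. Let $F(j,b)$ be the largest sum obtainable by grouping the first $b$ cells into at most $j$ pieces. Then $F(j,0)=0$, and $F(0,b)=-\infty$ for $b\ge1$. For $j,b\ge1$, choosing the last piece gives

$$F(j,b)=\max_{0\le a<b}\left\{F(j-1,a)+\frac{(Q_b-Q_a)^2}{x_b-x_a}\right\}.$$

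The table is filled in time $O(kt^2)$. Tracing the maximizers back from $F(k,t)$ gives the pieces, and their means give the values. The error is $\|q\|_2^2-F(k,t)$. □

This completes the proof of the main theorem.

## 4. TESTING TILING $k$-HISTOGRAMS IN THE $\ell_2$ DISTANCE

A tester must accept $p$ if it is a tiling $k$-histogram, and must reject $p$ if its $\ell_2$ distance from every tiling $k$-histogram distribution exceeds $\epsilon$. In each case it may err with probability at most $1/3$. The tester of [ILR12] takes $O(\epsilon^{-4}\ln^2n)$ samples and $O(\epsilon^{-4}k\ln^3n)$ time. The standard method of testing by learning (cf. [GGR98]) meets both bounds using only (3) and Lemma 1.

**THEOREM 2.** *Being a tiling $k$-histogram can be tested in the $\ell_2$ distance with $O(\epsilon^{-2})$ samples in time $O(k\epsilon^{-4})$.*

PROOF. Draw $m=\lceil12/\epsilon^2\rceil$ samples and compute a best fit $H$ for $\hat p$. By Lemma 1 this takes time $O(km^2)$. Accept if and only if $\|\hat p-H\|_2^2\le\epsilon^2/4$.

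By (3), $\|\hat p-p\|_2\le\epsilon/2$ with probability at least $2/3$. Assume that this holds. If $p$ is a tiling $k$-histogram, then $\|\hat p-H\|_2\le\|\hat p-p\|_2\le\epsilon/2$, and the test accepts. Conversely, if the test accepts, then $\|p-H\|_2\le\epsilon$, and $H$ is a distribution by (2). □

## 5. REFERENCES

[ADH+15] J. Acharya, I. Diakonikolas, C. Hegde, J. Li, and L. Schmidt. Fast and near-optimal algorithms for approximating distributions by histograms. *PODS*, 2015.

[BvdG11] P. Bühlmann and S. van de Geer. *Statistics for High-Dimensional Data*. Springer, 2011.

[CIW22] J. Y. Chen, P. Indyk, and T. Wagner. Streaming algorithms for support-aware histograms. *ICML*, 2022. arXiv:2207.08686.

[DLS18] I. Diakonikolas, J. Li, and L. Schmidt. Fast and sample near-optimal algorithms for learning multidimensional histograms. *COLT*, 2018. arXiv:1802.08513.

[GGI+02] A. Gilbert, S. Guha, P. Indyk, Y. Kotidis, S. Muthukrishnan, and M. Strauss. Fast, small-space algorithms for approximate histogram maintenance. *STOC*, 2002.

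[GGR98] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45(4):653–750, 1998.

[ILR12] P. Indyk, R. Levi, and R. Rubinfeld. Approximating and testing $k$-histogram distributions in sub-linear time. *PODS*, 2012.

[ILR15] P. Indyk, R. Levi, and R. Rubinfeld. Erratum for: Approximating and testing $k$-histogram distributions in sub-linear time. *PODS*, 2015. See also ECCC TR11-171, Revision 1.

[JPK+98] H. V. Jagadish, V. Poosala, N. Koudas, K. Sevcik, S. Muthukrishnan, and T. Suel. Optimal histograms with quality guarantees. *VLDB*, 1998.

[TGIK02] N. Thaper, S. Guha, P. Indyk, and N. Koudas. Dynamic multidimensional histograms. *SIGMOD*, pages 428–439, 2002.
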